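# Transportation analysis of deep denoising autoencoders with rare corruption: convergence to the backward heat flow

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinitely deep Gaussian denoising autoencoder (DAE) is expected to transport data along the backward heat equation. This does not follow from the convergence of Euler's method, because the equation is ill-posed and each layer is trained on the output of its predecessors. We prove convergence for general data after two changes to the noise, neither of which depends on the data: only a small fraction of the inputs is corrupted, and the noise variance follows a harmonic schedule. Every layer remains the exact minimizer of its denoising objective. If the data have a bounded score, $L$ layers follow the flow with error $O(1/\log L)$ on any compact part of its lifespan, and the data are not modified. If a vanishing fraction of the training inputs is jittered once, the result extends, at almost the same rate, to every distribution for which the flow exists. Under a moment condition it also holds for training on finite samples. Every layer strictly decreases the entropy. Other choices of noise reverse any symmetric Lévy process that has densities.

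## 1 Introduction

One way to understand a deep network is to ask how it moves its input distribution. Sonoda and Murata (2017, 2019) pursued this question for the DAE of Vincent et al. (2008). They defined the *continuous DAE* $\varphi_t$ as the flow of

$$\dot x=\nabla\log\mu_t(x),\qquad \mu_t=\varphi_{t\sharp}\mu_0, \tag{1}$$

where $\mu_0$ is the data distribution on $\mathbb R^m$. Their main theorem (2017, Theorem 3.1) states that $\mu_t$ solves the *backward heat equation*

$$\partial_t\mu_t=-\Delta\mu_t, \tag{2}$$

which is the Wasserstein gradient flow that decreases entropy.

That theorem concerns an idealized network. Its authors connect it to finite depth by viewing a composition of DAEs as an Euler scheme for (1). However, the usual convergence theorem for Euler's method requires a vector field that is fixed in advance. A layer of a deep DAE is trained on whatever the earlier layers produced, errors included, and (2) amplifies errors without bound.

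In this study, we prove that networks of finite depth converge to (1) and (2) when the noise is chosen suitably. We replace the noise $\mathcal N(0,\tau I)$ of a layer by

$$\Big(1-\frac{\tau}{\sigma^2}\Big)\delta_0+\frac{\tau}{\sigma^2}\,\mathcal N(0,\sigma^2I),\qquad \tau\ll\sigma^2\ll1, \tag{3}$$

which has the same mean and covariance. We call this *rare corruption*. To first order in $\tau$, the trained layer then acts on densities as a bounded *linear* operator. The second-order remainder loses derivatives. We control it by making $\tau$ roughly inversely proportional to the number of layers still to come.

Section 2 computes the transport map of one layer. Section 3 treats compositions and contains the main result, Theorem 3.2, together with an extension to Lévy processes. Section 4 relates the results to the Wasserstein gradient flow. The longer proofs are in the appendices.

### 1.1 A minimum introduction to the backward heat flow

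Let $W_s$ be the density of $\mathcal N(0,sI)$, and write $\hat f(\xi)=\int e^{-ix\cdot\xi}f(x)\,dx$. If probability densities solve (2) on $[0,T)$, then $\hat\mu_t=e^{t|\xi|^2}\hat\mu_0$. Letting $t\uparrow T$ and applying Lévy's continuity theorem gives

$$\mu_t=\rho*W_{2(T-t)} \tag{4}$$

for a probability measure $\rho$. Conversely, every $\rho$ gives a solution. Thus (4) describes all data for which the flow exists. Throughout, we fix a final time $t_*\in(0,T)$.

The flow (1) is defined on all of $[0,t_*]\times\mathbb R^m$. Indeed, put $s=2(T-t)$, and let $y$ have the law $W_s(x-y)\rho(dy)/\mu_t(x)$. Then $\nabla\log\mu_t(x)=\mathbb E[y-x]/s$. By Jensen's inequality,

$$\exp\big(\mathbb E|y-x|^2/2s\big)\le(2\pi s)^{-m/2}/\mu_t(x)\le e^{C(1+|x|^2)}.$$

Hence the score $\nabla\log\mu_t$, which is smooth, grows at most linearly.

### 1.2 Related works

The composition of ordinary Gaussian DAEs is the population version of blurring mean shift (Cheng, 1995). Carreira-Perpiñán (2006) solved it for normal data, and Wang and Wu (2012) discussed its anti-diffusive instability.

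The closest recent results come from the study of self-attention. Bruno et al. (2025) showed that a smooth backward heat flow on the sphere solves the attention dynamics up to a vanishing residual, which establishes consistency but not convergence. Smart et al. (2026) take recovery of $\rho$ by the mean-field dynamics as a hypothesis, and verify it for normal $\rho$. Ganguly and Sengupta (2026) obtain rates at finite depth and sample size, again for normal $\rho$. We know of no published convergence theorem for retrained layers and general data.

One-step denoisers (Beyler and Bach, 2025; Liang, 2025) are accurate as $T\to0$, whereas $T$ is fixed here. Diffusion models (Song et al., 2021) learn all the scores $\nabla\log\mu_t$ from samples of $\rho$, whereas our network has access only to $\mu_0$.

Several ingredients are classical. The formula for the optimal DAE is due to Alain and Bengio (2014) and Sonoda and Murata (2017); related identities for non-Gaussian noise appear in Averkamp and Houdré (2006) and Raphan and Simoncelli (2011). Replacing $-\Delta$ by a bounded operator is a form of quasi-reversibility (Lattès and Lions, 1967; Showalter, 1974). Moving mass with the velocity "flux divided by density" is the idea of Degond and Mustieles (1990). Analytic norms that weaken with time come from the abstract Cauchy–Kovalevskaya theorem (Nirenberg, 1972). Our contribution is to show that DAE training with rare corruption carries out such a regularization, and that harmonic steps keep it stable for arbitrary $t_*<T$.

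## 2 DAE with rare corruption

### 2.1 Training procedure

Fix a symmetric Schwartz probability density $\pi$ and a rate $\Lambda\ge1$. For $0<\tau<1/\Lambda$, set

$$\nu_\tau=(1-\Lambda\tau)\delta_0+\Lambda\tau\,\pi .$$

Let $x$ have a smooth positive density $f$, and let $z\sim\nu_\tau$ be independent of $x$. The *DAE trained on $f$* is the continuous minimizer $\Phi$ of $\mathbb E|\Phi(x+z)-x|^2$ over all measurable maps.

### 2.2 Transport map

**Lemma 2.1.** *Put $q(z)=-\Lambda z\pi(z)$. The DAE is*

$$\Phi=\mathrm{id}+\tau V,\qquad V=\frac{q*f}{D},\qquad D=(1-\Lambda\tau)f+\Lambda\tau\,\pi*f. \tag{5}$$

*Proof.* With $\tilde x=x+z$, the objective is $\mathbb E|\Phi(\tilde x)-\tilde x+z|^2$. Its minimizer is $\tilde x-\mathbb E[z\mid\tilde x]$. The density of $\tilde x$ is $D$, and Bayes' formula gives $\mathbb E[z\mid \tilde x]=\Lambda\tau\,((z\pi)*f)/D$. ∎

### 2.3 Initial velocity of the transport map

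At $\tau=0$ the velocity is $(q*f)/f$. The density cancels in the continuity equation, which becomes linear:

$$\partial_tf=\mathcal Af,\qquad \mathcal Af:=-\nabla\cdot(q*f).$$

The Fourier symbol of $\mathcal A$ is the bounded function $a(\xi)=-\Lambda\,\xi\cdot\nabla\hat\pi(\xi)$.

### 2.4 Example: rare Gaussian corruption

The noise (3) corresponds to $\pi=W_{\sigma^2}$ and $\Lambda=\sigma^{-2}$. In this case

$$q=\nabla W_{\sigma^2},\qquad a(\xi)=|\xi|^2e^{-\sigma^2|\xi|^2/2}.$$

The following observation motivates (3), but is not used in the proofs. Linearized at a constant density, a layer multiplies the frequency $\xi$ by $1+\tau a(\xi)$. The ordinary Gaussian DAE has $\tau=\sigma^2$, so this factor reaches $1+2/e$ however small $\tau$ is. With rare corruption, the product of all the factors up to time $t_*$ is at most $e^{t_*/\sigma^2}$, whatever the depth.

## 3 Deep DAEs

### 3.1 Composition of DAEs

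Given a depth $L\ge2$, we use the *harmonic schedule*

$$\tau_\ell=\frac{h}{L-\ell+\sqrt L}\quad(0\le\ell<L),\qquad t_\ell=\sum_{j<\ell}\tau_j,$$

where $h$ is chosen so that $t_L=t_*$. Since $\sum_{i=1}^L(i+\sqrt L)^{-1}\ge\frac12\log L$, we have

$$h\le\frac{2t_*}{\log L},\qquad \tau_\ell\le\frac h{L-\ell},\qquad \bar\tau:=\max_\ell\tau_\ell\le\frac h{\sqrt L}. \tag{6}$$

Start from a training density $f_0$. Let $\Phi_\ell=\mathrm{id}+\tau_\ell V_\ell$ be the DAE trained on $f_\ell$ with noise $\nu_{\tau_\ell}$, and put

$$f_{\ell+1}=\Phi_{\ell\sharp}f_\ell,\qquad \Psi_\ell=\Phi_{\ell-1}\circ\cdots\circ\Phi_0 .$$

We compare $f_\ell$ with the linear recursion

$$u_0=f_0,\qquad u_{\ell+1}=u_\ell+\tau_\ell\mathcal Au_\ell .$$

For a smooth function $g$, write

$$|g|_k(x)=\sum_{|\alpha|=k}\frac{|\partial^\alpha g(x)|}{\alpha!}.$$

For vectors and tensors, $|g|_k$ is also summed over the components. For a scalar function, write $\langle g\rangle_\beta=\int|g(z)|e^{\beta|z|}dz$.

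**Theorem 3.1.** *Let $M,\beta,\Gamma\ge1$. Suppose that, for all $k\ge0$ and $0\le j\le\ell\le L$,*

$$\langle\pi\rangle_\beta\le M,\qquad \langle\nabla\cdot q\rangle_\beta\le M\Lambda,\qquad \big\langle|q|_k+|\nabla\cdot q|_k\big\rangle_\beta\le e^{M\Lambda}\beta^k, \tag{7}$$

$$0<u_j\le\Gamma u_\ell,\qquad |u_\ell|_k\le\beta^ku_\ell,\qquad |q*u_\ell|_k\le M(k+1)\beta^{k+1}u_\ell. \tag{8}$$

*There is a constant $K=K(M,t_*)$ with the following property. If*

$$K\Gamma\beta^4h^2\le1\qquad\text{and}\qquad \eta:=\Gamma\beta^5e^{K\Lambda}\bar\tau\le1, \tag{9}$$

*then every $\Phi_\ell$ is a smooth diffeomorphism, and for all layers,*

$$|f_\ell-u_\ell|\le\eta u_\ell,\qquad \Big|V_\ell-\frac{q*u_\ell}{u_\ell}\Big|\le\eta,\qquad |V_\ell|_1\le K\beta^2. \tag{10}$$

See Appendix A for the proof. The hypotheses involve only the noise, the schedule and the linear recursion. The large factor $e^{K\Lambda}$ multiplies $\bar\tau$, which is polynomially small in $L$. It does not multiply $h$, which is only logarithmically small.

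### 3.2 Convergence to the continuous Gaussian DAE

Let $\kappa$ be the probability density proportional to $e^{-|x|}$, and put $\chi=(1-\epsilon)\delta_0+\epsilon\kappa$. Convolution with $\chi$ jitters a fraction $\epsilon$ of the training inputs.

**Theorem 3.2.** *There is a constant $c_0=c_0(m,t_*)$ with the following property. Let $\mu_t$ be any backward heat flow (4). Use the noise (3) with the harmonic schedule, where $\sigma=\sigma_L\to0$ and $\sigma^2\log L\ge c_0$. Choose the training density in one of three ways.*

- *(a) Unmodified data: $f_0=\mu_0$ and $\epsilon=0$. Assume that $\nabla\log\mu_0$ is bounded.*
- *(b) Arbitrary data: $f_0=\chi*\mu_0$, where $\epsilon=\epsilon_L\to0$ and $\sigma^2/\epsilon\to0$. Nothing is assumed about $\rho$.*
- *(c) Samples: $f_0=\chi*W_{\sigma^2}*\mu^N$, where $\mu^N$ is the empirical measure of $N\ge L$ independent samples from $\mu_0$, and $\epsilon$ is as in (b). Assume that $\int e^{5|x|}d\rho<\infty$.*

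*Fix $R>0$. For all large $L$, and in case (c) with probability at least $1-L^{-1/3}$, every layer is a diffeomorphism and*

$$\max_{\ell\le L}\big\|\Psi_{\ell\sharp}\mu_0-\mu_{t_\ell}\big\|_{L^1}\le C(\sigma^2+\epsilon), \tag{11}$$

$$\max_{\ell\le L}\ \sup_{|x|\le R}\big|\Psi_\ell(x)-\varphi_{t_\ell}(x)\big|\le C_R(\sigma^2+\epsilon). \tag{12}$$

*The constants do not depend on $L$ or $N$. In case (b), neither the constant nor the required depth in (11) depends on $\rho$.*

See Appendix B for the proof. The choice $\sigma^2=c_0/\log L$ gives the rate $1/\log L$ in case (a), and any slower rate in cases (b) and (c). The noise is determined by $m$, $t_*$ and $L$ alone. Case (a) includes Laplace, logistic and Student laws $\rho$, as well as their convolutions with arbitrary probability measures.

The uniformity in case (b) also lets the network reach the end of the flow. The choice $\sigma^2=\log\log L/\log L$, $\epsilon=\sigma$ is admissible for every $t_*$ once $L$ is large. A diagonal argument therefore gives times $t_*(L)\to T$, independent of $\rho$, for which $\Psi_{L\sharp}\mu_0\to\rho$ weakly *for every probability measure $\rho$*.

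### 3.3 Non-Gaussian DAEs

Let $(p_t)_{t>0}$ be a symmetric convolution semigroup of probability densities. By the Lévy–Khintchine formula, $\hat p_t=e^{-t\psi}$, where

$$\psi(\xi)=\sum_{i=1}^m(v_i\cdot\xi)^2+\int(1-\cos z\cdot\xi)\,\Pi(dz)$$

for vectors $v_i$ and a symmetric measure $\Pi$ with $\int\min(1,|z|^2)\,\Pi(dz)<\infty$. The time reversal $\mu_t=\rho*p_{T-t}$ solves $\partial_t\hat\mu_t=\psi\hat\mu_t$.

**Theorem 3.3.** *For every $\delta>0$ there are a symmetric Schwartz density $\pi$, a rate $\Lambda$, a probability density $\chi$ with second moment at most $\delta$, and a depth $L_0$ with the following property. For every probability measure $\rho$ and every $L\ge L_0$, the deep DAE trained on $f_0=\chi*\mu_0$ satisfies*

$$\max_{\ell\le L}\big\|\Psi_{\ell\sharp}\mu_0-\rho*p_{T-t_\ell}\big\|_{L^1}\le\delta .$$

See Appendix D for the proof. For example, deep DAEs realize the backward fractional heat equation $\partial_t\mu=(-\Delta)^s\mu$ for every $0<s<1$.

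## 4 Wasserstein gradient flow

### 4.1 Example: Shannon entropy

Let $\mathcal H[f]=-\int f\log f$ and $\mathcal I[f]=\int|\nabla f|^2/f$. Along the gradient flow (2), entropy is dissipated at the rate $\mathcal I[\mu_t]$. The finite network obeys the same law, layer by layer.

**Theorem 4.1.** *In Theorem 3.2, assume also that $\rho$ has a finite second moment. In case (c), restrict to the event provided by that theorem. Then, as $L\to\infty$,*

$$\max_{\ell<L}\left|\frac{\mathcal H[f_{\ell+1}]-\mathcal H[f_\ell]}{\tau_\ell}+\mathcal I[\mu_{t_\ell}]\right|\to0 .$$

*In particular, for large $L$, every layer strictly decreases the entropy.*

See Appendix C for the proof.

### 4.2 Non-example: Rényi entropy

Sonoda and Murata (2017) suggested that non-Gaussian noise might produce the gradient flow of the Rényi entropy, $\partial_t\mu=-\Delta\mu^\alpha$. This cannot happen for additive noise that is independent of the data.

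**Proposition 4.2.** *Let $\nu_\tau$ be any family of noise laws with mean $0$ and covariance $\tau I$. Suppose that the initial velocity $v[f]=\lim_{\tau\to0}(\Phi-\mathrm{id})/\tau$ exists pointwise for every finite Gaussian mixture $f$. If $\alpha>0$ and $\alpha\ne1$, then $\nabla\cdot(fv[f])\ne\Delta f^\alpha$ as distributions for some such $f$.*

*Proof.* By Bayes' formula,

$$(\nu_\tau*f)(x)\,\frac{\Phi(x)-x}\tau=-\frac1\tau\int z\,\big(f(x-z)-f(x)\big)\,\nu_\tau(dz).$$

The right side is linear in $f$ and bounded by $m\|\nabla f\|_\infty$. Since $\nu_\tau*f\to f$, the flux $fv[f]$ is bounded and affine in $f$. If equality always held, then $(\frac{f+g}2)^\alpha-\frac{f^\alpha+g^\alpha}2$ would be harmonic for any two normal densities $f,g$. It vanishes at infinity, so it would be zero. For $f\ne g$, this contradicts the strict convexity or concavity of $s\mapsto s^\alpha$. ∎

## 5 Discussion

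The continuous Gaussian DAE is a limit of finite networks trained greedily, layer by layer. The trajectories, the distributions and the entropy dissipation all converge. The construction uses no knowledge of $\rho$ or of the future of the flow.

The result has three limitations. First, it concerns the noise (3), and makes no claim about compositions with ordinary Gaussian noise. Second, for data with an unbounded score we use the jitter $\chi$ to keep the linear recursion positive in the tails. We do not know whether it can be omitted. Third, the rate is logarithmic, and we have not proved that no other noise does better.

## A Proof of Theorem 3.1

We repeatedly use

$$|fg|_k\le\sum_{j=0}^k|f|_j|g|_{k-j},\qquad |\nabla g|_k=(k+1)|g|_{k+1},\qquad |\nabla\cdot g|_k\le|\nabla g|_k .$$

For $\lambda>0$ and $S\ge0$, define the weights

$$\omega_k=\frac{\lambda^ke^{Sk^2}}{(k+1)^2}.$$

If $n\ge1$ and $3nS\le1$, then

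$$\sum_{j=0}^k\omega_j\omega_{k-j}\le7\omega_k\quad(k\ge0),\qquad \omega_{k+1}\le3\lambda\omega_k\quad(k\le n). \tag{13}$$

The first inequality follows from $j^2+(k-j)^2\le k^2$, from $\frac{k+1}{(j+1)(k-j+1)}\le\frac1{j+1}+\frac1{k-j+1}$, and from $4\sum_{i\ge1} i^{-2}<7$. The second follows from $S(2k+1)\le1$.

### A.1 One layer

**Lemma A.1.** *Let $n\ge3$ and $3nS\le1$. Let $w>0$ satisfy $w(x+y)\le e^{\lambda|y|}w(x)$. Suppose that $f$ and $V$ are smooth, that $|f|_k\le\omega_kw$ and $|V|_k\le A\omega_k$ for $k\le n$, and that $\tau n\lambda A\le1/100$. Then $\Phi=\mathrm{id}+\tau V$ is a smooth diffeomorphism and, with an absolute constant $C$,*

$$\big|\Phi_\sharp f-f+\tau\nabla\cdot(fV)\big|_k\le C(\tau\lambda A)^2(k+1)^2\omega_kw\qquad(k\le n-3).$$

*Proof.* For $0\le s\le\tau$, the Lipschitz constant of $sV$ is at most $3\tau\lambda A<1$. Hence $\Phi^s=\mathrm{id}+sV$ is a smooth diffeomorphism. The functions $V^s=V\circ(\Phi^s)^{-1}$ and $f^s=\Phi^s_\sharp f$ satisfy

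$$\partial_sV^s+V^s\cdot\nabla V^s=0,\qquad \partial_sf^s+\nabla\cdot(f^sV^s)=0 .$$

Fix $x$. Put $X(s)=\max_{k\le n}|V^s|_k/\omega_k$ and $Y(s)=\max_{k\le n-1}|f^s|_k/\omega_k$, both evaluated at $\Phi^s(x)$.

Apply $\partial^\alpha/\alpha!$ to the first equation. The term in which no derivative falls on the transporting velocity is part of the derivative along $s\mapsto\Phi^s(x)$. The absolute values of the other terms, summed over $|\alpha|=k\le n$, are at most

$$\sum_{j=1}^k(k-j+1)|V^s|_j|V^s|_{k-j+1}\le7kX^2\omega_{k+1}\le21n\lambda X^2\omega_k .$$

Thus $X(s)\le A+21n\lambda\int_0^sX^2$, which gives $X\le2A$ on $[0,\tau]$.

For the second equation and $k\le n-1$, the corresponding bound is

$$(k+1)\sum_{j=1}^{k+1}|V^s|_j|f^s|_{k+1-j}\le42n\lambda A\,Y\omega_k .$$

Hence $Y(s)\le e^{0.42}w(x)\le e^{0.43}w(\Phi^s(x))$. We have shown that $|V^s|_k\le2A\omega_k$ and $|f^s|_k\le2\omega_kw$ everywhere, for $k\le n-1$.

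The two equations also give $\partial_s^2f^s=\sum_{i,j}\partial_i\partial_j(f^sV^s_iV^s_j)$. By (13), for $k\le n-3$,

$$|\partial_s^2f^s|_k\le(k+1)(k+2)\cdot49\cdot8A^2\,\omega_{k+2}\,w\le C(\lambda A)^2(k+1)^2\omega_kw .$$

Taylor's formula in $s$ finishes the proof. ∎

### A.2 Induction over the layers

The error estimate loses three derivatives per layer. We therefore track only $n_\ell=3(L-\ell)+1$ derivatives at layer $\ell$. Let $\omega^\ell_k$ be the weights with parameters

$$S_\ell=K_0\Gamma\beta^4\sum_{j<\ell}\tau_j^2,\qquad \lambda_\ell=400\beta e^{\Lambda S_\ell}.$$

The constant $K_0=K_0(M)$ is fixed in Step 2. The constant $K$ is then taken large in terms of $M$, $t_*$ and $K_0$.

For $\ell<L$, (6) gives $\sum_{j<\ell}\tau_j^2\le h^2/(L-\ell)$. This sum is also at most $t_*\bar\tau$. By (9),

$$n_\ell\tau_\ell\beta^2\le4K^{-1/2},\qquad n_\ell S_\ell\le4K_0/K,\qquad \Lambda S_\ell\le K_0t_*\Lambda e^{-K\Lambda}. \tag{14}$$

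For large $K$, we thus have $3n_\ell S_\ell\le1$, $\lambda_\ell\le800\beta$ and $4M\Lambda\bar\tau\le1/100$. The factor $400$ ensures that

$$\beta^k\le\omega_k^\ell/100\quad(k\ge1),\qquad (k+1)\beta^k\le\omega^\ell_k\quad(k\ge0).$$

Since $|\nabla\log u_\ell|\le\beta$, we also have $|g|*u_\ell\le\langle g\rangle_\beta\,u_\ell$ for every kernel $g$.

Put $e_\ell=f_\ell-u_\ell$ and $\eta_0=\Gamma\beta^4e^{K\Lambda/2}\bar\tau$, so that $\eta_0=\eta e^{-K\Lambda/2}/\beta$. We prove by induction that $f_\ell$ is smooth and

$$|e_\ell|\le\eta_0u_\ell,\qquad |e_\ell|_k\le\tfrac1{100}\omega_k^\ell u_\ell\quad(1\le k\le n_\ell). \tag{15}$$

This holds for $\ell=0$, because $e_0=0$. Suppose that it holds up to some $\ell<L$. We omit the index $\ell$ where no confusion arises.

**Step 1: the velocity.** By (8) and (15), $0.99u\le f\le2u$, and $|f|_k\le\omega_ku/50$ for $1\le k\le n$. Therefore

$$|D-f|_k=\Lambda\tau|\pi*f-f|_k\le4M\Lambda\tau\,\omega_ku\qquad(k\le n). \tag{16}$$

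It follows that $D\ge u/2$, and that $|D|_k\le0.03\,\omega_ku$ for $1\le k\le n$. In $q*e$ we place all derivatives on $q$, and obtain

$$|q*f|_k\le M(k+1)\beta^{k+1}u+\eta_0e^{M\Lambda}\beta^ku\le2M\beta\,\omega_ku .$$

Differentiating $DV=q*f$ gives $D|V|_k\le|q*f|_k+\sum_{j=1}^k|D|_j|V|_{k-j}$. At each point, the number $X=\max_{k\le n}|V|_k/\omega_k$ therefore satisfies $X/2\le2M\beta+0.21X$. Hence

$$|V|_k\le7M\beta\,\omega_k\qquad(k\le n). \tag{17}$$

The case $k=1$ gives the third bound in (10). For the second, write $uV-q*u=q*e+(u-D)V$. Then

$$|V-(q*u)/u|\le\eta_0e^{M\Lambda}+7M\beta(\eta_0+4M\Lambda\bar\tau)\le\eta .$$

**Step 2: the remainder.** Since $\mathcal Af=-\nabla\cdot(DV)$,

$$\mathcal R_\ell:=f_{\ell+1}-f-\tau\mathcal Af=\big[\Phi_\sharp f-f+\tau\nabla\cdot(fV)\big]+\tau\nabla\cdot\big((D-f)V\big).$$

By (14), Lemma A.1 applies with $w=2u$ and $A=7M\beta$. In particular, $\Phi_\ell$ is a diffeomorphism and $f_{\ell+1}$ is smooth. The lemma bounds the bracket, and (13), (16) and (17) bound the last term. Together they give

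$$|\mathcal R_\ell|_k\le C_1\beta^4\tau_\ell^2(k+1)(k+\Lambda)\,\omega_k^\ell u_\ell\qquad(0\le k\le n_{\ell+1}), \tag{18}$$

where $C_1$ depends only on $M$.

Set $K_0=400C_1$. By the definition of the weights,

$$\omega_k^{\ell+1}-\omega_k^\ell\ge(S_{\ell+1}-S_\ell)\,k(k+\Lambda)\,\omega_k^\ell.$$

Therefore

$$|\mathcal R_\ell|_k\le\frac{\omega_k^{\ell+1}-\omega_k^\ell}{200\,\Gamma}\,u_\ell\qquad(1\le k\le n_{\ell+1}). \tag{19}$$

The same estimates hold at all earlier layers.

**Step 3: accumulation.** We have $e_{j+1}=e_j+\tau_j\mathcal Ae_j+\mathcal R_j$. For $j\le\ell+1$, put $d_j=\sup|e_j|/u_{\ell+1}$. By (7), (8) and the case $k=0$ of (18),

$$d_{j+1}\le(1+M\Lambda\tau_j)d_j+C_1\Gamma\beta^4\Lambda\tau_j^2\qquad(j\le\ell).$$

Hence $d_j\le C_1t_*\Gamma\beta^4\Lambda e^{Mt_*\Lambda}\bar\tau\le\eta_0$ for all $j\le\ell+1$. This gives the first half of (15) at layer $\ell+1$.

Now let $1\le k\le n_{\ell+1}$. Placing the derivatives on the kernel of $\mathcal A$ gives $|\mathcal Ae_j|_k\le\eta_0e^{M\Lambda}\beta^ku_{\ell+1}$. Sum the recursion over $j\le\ell$, use $u_j\le\Gamma u_{\ell+1}$, and telescope (19):

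$$|e_{\ell+1}|_k\le\Big(t_*\eta_0e^{M\Lambda}\beta^k+\frac{\omega_k^{\ell+1}}{200}\Big)u_{\ell+1}.$$

For large $K$, we have $t_*\eta_0e^{M\Lambda}\le1/2$. This gives the second half of (15) and completes the induction. Finally, the first bound in (10) follows from $\eta_0\le\eta$. ∎

## B Proof of Theorem 3.2

Write $E_B(x)=e^{-B|x|}$. For $\zeta=\xi+iy\in\mathbb C^m$, write $\zeta^2=\zeta\cdot\zeta$. Constants $c,C>0$ never depend on $k$, $\ell$, $L$ or $N$. We use two elementary estimates.

First, Cauchy's inequality on the polydisc of radius $r$ gives

$$|W_s|_k(x)\le(m/r)^k\,W_s(x)\exp\frac{\sqrt m\,r|x|+mr^2/2}{s}. \tag{20}$$

Second, suppose that $\hat F$ is entire and $|\hat F(\xi+iy)|\le g(\xi)$ for $|y|\le B$, where $g$ has Gaussian decay. Shift the inversion integral to $y=Bx/|x|$, and use $\sum_{|\alpha|=k}|\zeta^\alpha|/\alpha!\le e^{\sqrt m|\zeta|}$. This gives

$$|F|_k\le E_B\int e^{\sqrt m(|\xi|+B)}g(\xi)\,d\xi\qquad\text{for all }k. \tag{21}$$

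In case (a), let $B=1+\sup|\nabla\log\mu_0|$ and $\theta=1$. In cases (b) and (c), let $B=2$ and $\theta=\epsilon$. In every case $\sigma^2/\theta\to0$. Define

$$\tilde\mu_t=\chi*\mu_t,\qquad w=\chi*\rho*E_B .$$

Then $w\le1$, $\int w\le C$ and $w(x+y)\le e^{B|y|}w(x)$. Below, $t\le t_*$ and $s=2(T-t)$.

**Step 1: bounds on the flow.** We claim that

$$c\theta w\le\tilde\mu_t,\qquad |\tilde\mu_t|_k\le Cw,\qquad |\tilde\mu_t|_k\le C(m/r)^k\tilde\mu_t,\quad\text{where } r=\frac1{1+\log(1/\theta)}. \tag{22}$$

The second bound follows from (21) applied to $W_s$.

For the first bound in cases (b) and (c), use $\kappa*W_s\ge c\kappa$ and $\chi*E_2\le C\kappa$. These give $\tilde\mu_t\ge\epsilon\,\rho*\kappa*W_s\ge c\epsilon w$.

In case (a), we have $E_B\le CE_B*W_{2T}$. By the choice of $B$, it follows that $w\le CE_B*\mu_0\le C_2\mu_0$. Moreover,

$$W_{2T}\le E_B/(2C_2)+CW_s,$$

because the first term suffices outside a large ball and the second suffices inside it. Convolving with $\rho$ gives $w\le w/2+C\mu_t$, which is the first bound.

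For the third bound, (20) gives $|W_s|_k\le C(m/r)^kW_se^{Cr|x|}$. If $|x|\le1/r$, the last exponential is bounded. If $|x|>1/r$, then $W_se^{Cr|x|}\le Ce^{-(B+1)|x|}\le C\theta E_B$. Hence $|\tilde\mu_t|_k\le C(m/r)^k(\tilde\mu_t+\theta w)$, and the first bound finishes the claim.

**Step 2: the linear recursion.** We claim that

$$|u_\ell-\tilde\mu_{t_\ell}|_k\le C\sigma^2w\qquad\text{for all }k\text{ and }\ell. \tag{23}$$

In cases (a) and (b), $u_\ell-\tilde\mu_{t_\ell}=\chi*\rho*F$, where

$$\hat F(\zeta)=e^{-T\zeta^2}\Big(\prod_{j<\ell}\big(1+\tau_ja(\zeta)\big)-\prod_{j<\ell}e^{\tau_j\zeta^2}\Big),\qquad a(\zeta)=\zeta^2e^{-\sigma^2\zeta^2/2}.$$

Put $\gamma=e^{\sigma^2B^2/2}$. For $|y|\le B$, we have $|a|\le\gamma|\zeta|^2$ and $|a-\zeta^2|\le\gamma\sigma^2|\zeta|^4/2$. The $j$th factors of both products are thus bounded by $e^{\gamma\tau_j|\zeta|^2}$. Since $\tau_j\le\sigma^2$, they differ by at most $\gamma\sigma^2\tau_j|\zeta|^4e^{\gamma\tau_j|\zeta|^2}$. Telescoping gives

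$$|\hat F(\zeta)|\le C\sigma^2|\zeta|^4e^{-(T-\gamma t_*)|\xi|^2}.$$

For large $L$, $\gamma t_*\le(T+t_*)/2$, and (21) yields (23).

For case (c), let $P_\ell=\prod_{j<\ell}(I+\tau_j\mathcal A)$, $\bar u_\ell=P_\ell\tilde\mu_0$ and $G=W_{\sigma^2/2}*(\mu^N-\mu_0)$. Then

$$u_\ell-\tilde\mu_{t_\ell}=W_{\sigma^2}*(\bar u_\ell-\tilde\mu_{t_\ell})+(W_{\sigma^2}*\tilde\mu_{t_\ell}-\tilde\mu_{t_\ell})+\chi*P_\ell(W_{\sigma^2/2}*G).$$

The first term satisfies the required bound by case (b). So does the second, by (21) and $|e^{-\sigma^2\zeta^2/2}-1|\le C\sigma^2|\zeta|^2$.

For the third term, put $Z=\langle G\rangle_2$. By the Cauchy–Schwarz inequality and independence,

$$\mathbb EZ^2\le C\int e^{5|x|}\,\mathbb E\,G(x)^2\,dx\le\frac CN\int e^{5|x|}\,\big(W_{\sigma^2/2}^2*\mu_0\big)\,dx\le\frac{C\sigma^{-m}}N .$$

Thus, for large $L$, $Z\le L^{-1/4}$ with probability at least $1-L^{-1/3}$.

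By (21), $|W_{\sigma^2/2}|_k\le e^{C_m\Lambda}E_2$, where $C_m$ depends only on $m$. Each factor of $P_\ell$ commutes with derivatives. It enlarges a bound proportional to $E_2$ by a factor of at most $1+\tau_j\langle\Delta W_{\sigma^2}\rangle_2\le1+C_m\Lambda\tau_j$. Hence $|\cdot|_k$ of the third term is at most

$$e^{C_m(1+t_*)\Lambda}Z\,\chi*E_2.$$

Take $c_0\ge8C_m(1+t_*)$. Since $E_2\le C\rho*E_2$, on the above event this is at most $CL^{-1/8}w\le C\sigma^2w$. This proves (23).

**Step 3: the hypotheses of Theorem 3.1.** By (22) and (23),

$$|u_\ell-\tilde\mu_{t_\ell}|_k\le C(\sigma^2/\theta)\,\tilde\mu_{t_\ell}=o(1)\,\tilde\mu_{t_\ell}. \tag{24}$$

Together with (22), this gives the first two conditions in (8), with

$$\Gamma=C/\theta,\qquad \beta=C\big(1+\log(1/\theta)\big)\ge2m.$$

For large $L$, we have $\theta\ge\sigma^2\ge c_0/\log L$. Hence $\Gamma\le C\log L$, $\beta\le C\log\log L$ and $\sigma\beta\le1$.

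Because $\sigma\beta\le1$, scaling gives the first two conditions in (7) with $M=M(m)$. The last condition in (8) then follows from $q*u=W_{\sigma^2}*\nabla u$. By (20) with $r=1$, we have $\langle|W_{\sigma^2}|_k\rangle_\beta\le m^ke^{C_m\Lambda}$. Therefore

$$\big\langle|q|_k+|\nabla\cdot q|_k\big\rangle_\beta\le2(k+2)^2m^{k+2}e^{C_m\Lambda}.$$

Since $\beta\ge2m$, this is the last condition in (7), after enlarging $M(m)$.

Thus $K$ depends only on $m$ and $t_*$. Take $c_0\ge4K$, so that $e^{K\Lambda}\le L^{1/4}$. By (6), for large $L$,

$$\Gamma\beta^4h^2\le C\,\frac{(\log\log L)^4}{\log L},\qquad \eta\le L^{-1/5}.$$

So (9) holds, and Theorem 3.1 applies.

**Step 4: conclusion.** By (10) and (23),

$$\|f_\ell-\mu_{t_\ell}\|_{L^1}\le\eta+C\sigma^2+2\epsilon\le C(\sigma^2+\epsilon).$$

Also $\|\Psi_{\ell\sharp}\mu_0-f_\ell\|_{L^1}\le\|\mu_0-f_0\|_{L^1}$, which is bounded by the case $\ell=0$. This proves (11). In case (b), no constant so far has depended on $\rho$.

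By (22) and (23), $|u_\ell|_3\le Cw$. Taylor's formula and the symmetry of $W_{\sigma^2}$ then give

$$|q*u_\ell-\nabla u_\ell|\le C\sigma^2w. \tag{25}$$

Take a ball that contains the $1$-neighborhood of $\{\varphi_t(x):|x|\le R,\ t\le t_*\}$. On this ball, $\mu_t$ is bounded below, its score is Lipschitz in $(t,x)$, and $\tilde\mu_t-\mu_t=O(\epsilon)$ in $C^1$. By (10), (23) and (25), on this ball,

$$V_\ell=\nabla\log\mu_{t_\ell}+O(\sigma^2+\epsilon).$$

As long as $d_\ell=|\Psi_\ell(x)-\varphi_{t_\ell}(x)|\le1$, we therefore have

$$d_{\ell+1}\le(1+C_R\tau_\ell)d_\ell+C_R\tau_\ell(\sigma^2+\epsilon+\bar\tau).$$

For large $L$, the discrete Gronwall inequality keeps $d_\ell$ below $1$ and gives (12). ∎

## C Proof of Theorem 4.1

We keep the notation of Appendix B. Since $f_\ell\le Cw$, the density $f_\ell$ is bounded and has a finite second moment, so its entropy is finite. A change of variables and (10) give

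$$\frac{\mathcal H[f_{\ell+1}]-\mathcal H[f_\ell]}{\tau_\ell}=\frac1{\tau_\ell}\int f_\ell\log\det(I+\tau_\ell\nabla V_\ell)=\int u_\ell\,\nabla\cdot V_\ell+O(\eta\beta^2+\bar\tau\beta^4).$$

The error term tends to zero. The last integral equals $-\int\nabla u_\ell\cdot V_\ell$, because $u_\ell$ and $\nabla u_\ell$ are integrable, while $V_\ell$ and $\nabla V_\ell$ are bounded.

Write $t=t_\ell$. By (10), (24) and (25), uniformly in $x$ and $\ell$,

$$u_\ell=(1+o(1))\tilde\mu_t,\qquad \nabla u_\ell=\nabla\tilde\mu_t+o(1)\tilde\mu_t,\qquad V_\ell=\nabla u_\ell/u_\ell+o(1).$$

Convolution does not increase Fisher information, so $\mathcal I[\tilde\mu_t]\le\mathcal I[\mu_t]\le\mathcal I[W_s]\le C$. Hence $\int\nabla u_\ell\cdot V_\ell=\mathcal I[\tilde\mu_t]+o(1)$.

Finally, $|\nabla\tilde\mu_t|^2/\tilde\mu_t$ converges to $|\nabla\mu_t|^2/\mu_t$ uniformly on compact sets of $(t,x)$. By the Cauchy–Schwarz inequality, the limit is at most $\rho*(|\nabla W_s|^2/W_s)\le C\rho*E_1$, which is integrable and independent of $t$. Thus $\mathcal I[\tilde\mu_t]\ge\mathcal I[\mu_t]-o(1)$ uniformly in $t$. Together with the upper bound, this proves the stated limit. Strict decrease follows because $\inf_{t\le t_*}\mathcal I[\mu_t]>0$, by the Cramér–Rao inequality. ∎

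## D Proof of Theorem 3.3

**Step 1: smoothing and truncation.** Let $\kappa_b$ be the probability density proportional to $e^{-|x|/b}$, and put $\chi=W_{2b}*\kappa_b$. Choose $b$ so small that $\chi$ has second moment at most $\delta$ and $\|\chi*p_{T-t_*}-p_{T-t_*}\|_{L^1}\le\delta/4$. Then $\|\chi*\mu_t-\mu_t\|_{L^1}\le\delta/4$ for all $t\le t_*$ and all $\rho$.

Factor $p_t=p_t'*p_t''$, where $p_t''$ is the compound Poisson law of the jumps longer than $R$. Choose $R$ so large that $p_t''-\delta_0$ has total variation norm at most $\delta/4$ for $t\le T$. The exponent $\psi_R$ of $p'_t$ is entire. Put

$$w=\rho*p_T''*\kappa_b,\qquad \tilde\mu_t=w*W_{2b}*p'_{T-t}=\chi*\mu_t*p_t''.$$

Then $\tilde\mu_0=f_0$ and $\|\tilde\mu_t-\mu_t\|_{L^1}\le\delta/2$.

The function $\log w$ is $(1/b)$-Lipschitz. Hence $w*E_B\le Cw$ for $B=1+1/b$. Since $W_{2b}*p'_{T-t}$ has a bounded first moment, Jensen's inequality also gives $\tilde\mu_t\ge cw$. No constant in this appendix depends on $\rho$.

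**Step 2: the noise.** Define the finite symmetric measures

$$Q_n=\delta_0+\frac{n^2}2\sum_i(\delta_{v_i/n}+\delta_{-v_i/n})+\int_{1/n}^1\int_{1/n<|z|\le R}\delta_{sz}\,\Pi(dz)\,\frac{ds}s .$$

Their supports lie in a fixed ball. Put

$$\Lambda_n=Q_n(\mathbb R^m),\qquad s_n=\frac1{n\Lambda_n},\qquad \pi_n=\frac{W_{s_n}*Q_n}{\Lambda_n}.$$

The symbol $a_n=-\Lambda_n\zeta\cdot\nabla\hat\pi_n$ is

$$a_n(\zeta)=e^{-s_n\zeta^2/2}\Big[s_n\zeta^2\hat Q_n(\zeta)+\sum_in(v_i\cdot\zeta)\sin\frac{v_i\cdot\zeta}n+\int_{1/n<|z|\le R}\Big(\cos\frac{z\cdot\zeta}n-\cos z\cdot\zeta\Big)\Pi(dz)\Big].$$

On the strip $|y|\le B$, the three terms in the bracket are bounded, respectively, by

$$\frac{C|\zeta|^2}n,\qquad e^{C/n}\sum_i|v_i\cdot\zeta|^2,\qquad C\int\min(1,|z|^2|\zeta|^2)\,\Pi(dz).$$

The last integral is $o(|\zeta|^2)$ as $|\zeta|\to\infty$. By dominated convergence, $a_n\to\psi_R$ locally uniformly. For large $n$, throughout the strip,

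$$|a_n(\zeta)|\le\sum_i(v_i\cdot\xi)^2+\frac b{2T}|\xi|^2+C,\qquad \operatorname{Re}\psi_R(\zeta)\ge\sum_i(v_i\cdot\xi)^2-C.$$

The second inequality uses $\operatorname{Re}(1-\cos z\cdot\zeta)\ge1-\cosh z\cdot y\ge-C|z|^2$ for $|z|\le R$.

**Step 3: convergence.** The functions $u_\ell$ and $\tilde\mu_{t_\ell}$ are the convolutions of $w$ with kernels whose Fourier transforms are

$$e^{-b\zeta^2-T\psi_R}\prod_{j<\ell}(1+\tau_ja_n)\qquad\text{and}\qquad e^{-b\zeta^2-(T-t_\ell)\psi_R}.$$

By Step 2, both transforms are bounded on the strip by $Ce^{-b|\xi|^2/2}$. As $\min(n,L)\to\infty$, their difference tends to zero locally uniformly, and uniformly in $\ell$. By (21) and dominated convergence,

$$|u_\ell|_k\le Cw,\qquad |u_\ell-\tilde\mu_{t_\ell}|\le o(1)\,w,$$

uniformly in $k$, $\ell$ and $\rho$.

Fix $n$ so large that, for all $L\ge n$, we have $u_\ell\ge cw/2$ and $\|u_\ell-\tilde\mu_{t_\ell}\|_{L^1}\le\delta/8$. Take $\pi=\pi_n$ and $\Lambda=\Lambda_n$. The first two conditions in (8) then hold with constants $\Gamma$ and $\beta\ge m$ that do not depend on $L$ or $\rho$.

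The density $\pi$ is a Gaussian mixture with a common variance and bounded means. Cauchy's inequality on unit polydiscs therefore gives (7) for some $M$. The last condition in (8) holds once $M\ge\langle|q|_0\rangle_\beta$.

All these parameters are now fixed, while $h\to0$ and $\bar\tau\to0$. Theorem 3.1 gives $\|f_\ell-u_\ell\|_{L^1}\le\delta/8$ for $L\ge L_0$, with $L_0$ independent of $\rho$. Since $\|\Psi_{\ell\sharp}\mu_0-f_\ell\|_{L^1}\le\|\mu_0-f_0\|_{L^1}\le\delta/4$, we conclude that

$$\|\Psi_{\ell\sharp}\mu_0-\mu_{t_\ell}\|_{L^1}\le\frac\delta4+\frac\delta8+\frac\delta8+\frac\delta2=\delta .\qquad ∎$$
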